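# On the Stability of IoT Networks with Two Aggregators: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the random access IoT network of Pappas, Dimitriou and Chen, in which two aggregators with interacting queues relay sensor packets to a common destination, and we give a short proof of their stability theorem. As in their model, the arrivals are bounded and i.i.d. over the slots, the transmission probabilities are fixed and positive, and the links have Rayleigh fading and noise. Once the aggregators are ordered by load, the stability region reduces to one inequality, $\rho\le1$. A single estimate for a sum of two exponentials then gives both directions. The queues are stable for $\rho<1$ and rate stable for $\rho\le1$, while one of them grows linearly for $\rho>1$. The proof uses neither dominant systems, nor Loynes' theorem, nor the classification of random walks in the quarter plane.

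## I. Introduction

In an Internet of Things (IoT) network, aggregators can store the sensor packets that miss the destination and forward them later. This is useful as long as their queues remain stable. When two aggregators share a channel, each is served faster while the other is empty, so their queues cannot be studied separately. The work in [1, Theorem III.1] determines the arrival rates that such a pair can support.

Regions of this form go back to [2], which treats two ALOHA users on a collision channel. The work in [3] derives the region through dominant systems, in which an empty queue sends dummy packets. That technique is developed in [4], [5] and applied to multi-packet reception (MPR) in [6], and it is the one followed in [1]. It requires a coupling with two auxiliary systems, the stationary probability that a queue is empty, and Loynes' theorem [7] for a queue whose service is driven by another queue. A further indistinguishability argument carries instability back to the original system.

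A second line of work uses Lyapunov functions. The works in [8]–[10] classify general random walks in the quarter plane, with cases according to the signs of the interior drift. They use almost linear functions, or quadratic forms whose coefficients solve a system of inequalities. The work in [11] obtains the sufficient conditions for ALOHA with one Lyapunov function per queue. It combines these functions through a recurrence criterion based on multi-step drifts and stochastic monotonicity.

### A. Contributions

We prove the theorem of [1] directly on the original system. We exhibit three linear functions $u,v,w$ of the queue lengths such that the larger of $v,w$ has drift at most $\rho-1$, and the smaller of $u,w$ has drift at least $\rho-1$, whenever the system is not empty. Replacing the maximum and the minimum by sums of two exponentials gives sufficiency and necessity from the same lemma.

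There are no coefficients to solve for, and no cases according to the signs of the interior drift or the convexity of the region. Beyond one-step expectations, we use only Markov's inequality, the Borel–Cantelli lemma, the strong Markov property, and the convergence theorem for countable Markov chains.

The ingredients have precedents. Our ordering is the two-queue MPR form of the stability ranks of [12]. The functions $v,w$ correspond to the linear conditions in [11, Proposition 3.1]. Exponentiating a drift inequality is classical [13], and sums of exponentials serve as Lyapunov functions in [14] and [15, Section 6]. Our contribution is to observe that the ordering places all three drifts around the single number $\rho-1$, so that one estimate proves the whole theorem.

Section II recalls the model and Section III states the theorem. Section IV contains the two lemmas, and Section V concludes. Appendix A completes the proof. Appendix B adds a result on the boundary of the region, which the theorem does not need.

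## II. System Model

Throughout, $\{i,j\}=\{1,2\}$.

### A. Network Layer Model

Time is slotted. Aggregator $R_i$ has an infinite buffer and assists $M_i$ saturated sensors. Its queue length at the start of slot $n$ is $N_{i,n}$, and

$$N_{i,n+1}=N_{i,n}+A_{i,n}-S_{i,n}.$$

Here $A_{i,n}\in\{0,\dots,M_i\}$ counts arrivals and $S_{i,n}\in\{0,1\}$ counts departures. The pairs $(A_{1,n},A_{2,n})$ are i.i.d. with mean $\lambda=(\lambda_1,\lambda_2)$. Sensors and aggregators use separate bands, so the arrivals in a slot are independent of the past and of the departures in that slot. The two arrival counts may depend on each other, and so may the two departures. The process $Y_n=(N_{1,n},N_{2,n})$ is a Markov chain on $\mathbb Z_+^2$.

### B. Physical Layer Model

A non-empty aggregator $R_i$ transmits with probability $\alpha_i$. We take $\alpha_i>0$, which is needed for the region in [1] to be defined. A transmission succeeds with probability $p_i$ if $R_j$ is silent, and with probability $q_i$ if $R_j$ also transmits. In the notation of [1], $p_i=p^D_{R_i,\{R_i\}}$ and $q_i=p^D_{R_i/R_i,R_j}$. Put

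$$a_i=\alpha_ip_i,\qquad b_i=\alpha_i\big[(1-\alpha_j)p_i+\alpha_jq_i\big].$$

In state $x=(x_1,x_2)$, a packet leaves queue $i$ with probability

$$\mu_i(x)=\begin{cases}0,&x_i=0,\\ a_i,&x_i>0,\ x_j=0,\\ b_i,&x_i>0,\ x_j>0.\end{cases}$$

Under Rayleigh fading with positive noise power we have $0<q_i\le p_i<1$, and all sensor links can fail in the same slot. Hence

$$0<b_i\le a_i<1,\qquad \Pr(A_{1,n}=A_{2,n}=0)>0. \tag{1}$$

No other property of the channel will be used.

## III. Stability Analysis at the Aggregators

Since $a_i-b_i=\alpha_i\alpha_j(p_i-q_i)$, the region of [1] is $\mathcal R=\mathcal R_1\cup\mathcal R_2$, where

$$\mathcal R_i=\Big\{\lambda:\ \lambda_i\le a_i-\frac{a_i-b_i}{b_j}\,\lambda_j,\quad \lambda_j\le b_j\Big\}. \tag{2}$$

Let $\mathcal R^\circ$ be the same union with all inequalities strict.

The system is *stable* if it has a stationary distribution to which $Y_n$ converges in law from every initial state. It is *rate stable* if $Y_n/n\to0$ almost surely, that is, if each aggregator delivers packets at the rate at which it receives them.

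**Theorem III.1.** *For the model of Section II, which satisfies (1), the following hold from every initial state.*

1. *If $\lambda\in\mathcal R^\circ$, the system is stable. Moreover, the queue lengths have exponential tails, uniformly in time.*
2. *If $\lambda\in\mathcal R$, the system is rate stable.*
3. *If $\lambda\notin\mathcal R$, a queue $i$ with the largest ratio $\lambda_i/b_i$ satisfies $\liminf_n N_{i,n}/n>0$ almost surely. Thus the system is neither stable nor rate stable.*

*Proof.* Deferred to Appendix A. ∎

**Remark 1.** The theorem in [1] is stated with weak inequalities, while its proof works with strict ones. Theorem III.1 covers both, and it shows that $\mathcal R$ as printed is exactly the region of rate stability. The two notions have to be kept apart, because there is no stationary distribution for $\lambda\in\mathcal R\setminus\mathcal R^\circ$; see Appendix B.

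## IV. Preliminary Analysis

For a function $f$ on $\mathbb Z_+^2$, write $Pf(x)=E_xf(Y_1)$ and call $\Delta f=Pf-f$ its *drift*.

### A. Reduction to a single load

Let $\rho_i=\lambda_i/b_i$ and $\theta_i=b_i/a_i\in(0,1]$. **Number the aggregators so that $\rho_1\ge\rho_2$.** With $\theta=\theta_1$, define

$$\rho=\theta\rho_1+(1-\theta)\rho_2,\qquad u=\frac{x_1}{b_1},\qquad v=\frac{x_2}{b_2},\qquad w=\theta u+(1-\theta)v.$$

Note that $\rho_2\le\rho\le\rho_1$.

**Lemma IV.1.** *We have $\lambda\in\mathcal R$ if and only if $\rho\le1$, and $\lambda\in\mathcal R^\circ$ if and only if $\rho<1$. Furthermore,*

$$\Delta w=\rho-1\quad\text{if }x_1>0,\qquad\qquad \Delta v\le\rho-1\le\Delta u\quad\text{if }x_2>0. \tag{3}$$

*Proof.* The inequalities in (2) read $\theta_i\rho_i+(1-\theta_i)\rho_j\le1$ and $\rho_j\le1$. Since $\rho_2\le\rho$, membership in $\mathcal R_1$ is equivalent to $\rho\le1$. Membership in $\mathcal R_2$ implies $\rho\le\rho_1\le1$. The same reasoning applies with strict inequalities.

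If both queues are non-empty, then $(\Delta u,\Delta v)=(\rho_1-1,\rho_2-1)$. If only the first is, then $(\Delta u,\Delta v)=(\rho_1-1/\theta,\rho_2)$. Both give $\Delta w=\rho-1$. Finally, if $x_2>0$, then $\mu_2\ge b_2$ and $\mu_1\le b_1$, so $\Delta v\le\rho_2-1$ and $\Delta u\ge\rho_1-1$. ∎

### B. A sum of two exponentials

The next lemma says that the drift of a function is irrelevant wherever its exponential is negligible.

**Lemma IV.2.** *Let $f,g$ be linear functions, $c\in\mathbb R$ and $\varepsilon>0$. There exist $s,L>0$ such that $F=e^{sf}+e^{sg}$ satisfies*

$$PF(x)\le e^{s(c+\varepsilon)}F(x)$$

*at every state $x$ where each of $f,g$ either has drift at most $c$ or lies at least $L$ below the other.*

*Proof.* Let $B>0$ bound $|c|$ and the absolute one-step changes of $f$ and $g$. For $sB\le1$ and $h=f,g$, the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, gives

$$Pe^{sh}\le e^{sh}\big(1+s\Delta h+s^2B^2\big).$$

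At a state as in the lemma, at most one of the two functions has $\Delta h>c$. For that function, $\Delta h-c\le2B$ and $e^{sh}\le e^{-sL}F$. Adding the two bounds yields

$$PF\le\Big[1+s\big(c+sB^2+2Be^{-sL}\big)\Big]F.$$

Choose $s$ small and then $L$ large, so that $sB^2+2Be^{-sL}\le\varepsilon$, and use $1+z\le e^z$. ∎

## V. Conclusions and Future Directions

The stability theorem for two aggregators follows from the drift relations (3) and two applications of Lemma IV.2. The argument also gives exponential tails in $\mathcal R^\circ$ and identifies an overloaded queue outside $\mathcal R$.

We used the boundedness of the arrivals, which holds for any finite number of sensors. For arrivals with only two moments, the quadratic forms of [9] remain the natural tool. It would be interesting to know for which channels an analogue of (3) exists with three or more aggregators.

## Appendix A. Proof of Theorem III.1

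The letter $C$ denotes finite constants that do not depend on $n$ or $k$.

**Sufficiency (parts 1 and 2).** Apply Lemma IV.2 to the pair $(v,w)$, with $c=\rho-1$ and any $\varepsilon>0$. By (3), the drift of $v$ can exceed $c$ only if $x_2=0$, and there $v$ lies $\theta u$ below $w$. The drift of $w$ can exceed $c$ only if $x_1=0$, and there $w$ lies $\theta v$ below $v$. The lemma therefore applies outside the finite set $\{\theta(u+v)<L\}$.

Consequently $F=e^{sv}+e^{sw}$ satisfies $PF\le\gamma F+C$ at every state, where $\gamma=e^{s(\rho-1+\varepsilon)}$. Since $F(x)\ge e^{s\theta x_i}$ for $i=1,2$, iteration gives

$$E_x\,e^{s\theta N_{i,n}}\le\gamma^nF(x)+C\,(1+\gamma+\dots+\gamma^{n-1}). \tag{4}$$

Suppose $\rho<1$, and take $\varepsilon<1-\rho$. Then $\gamma<1$ and (4) is bounded in $n$, so

$$\Pr\nolimits_x(N_{i,n}\ge k)\le Ce^{-s\theta k}\qquad\text{for all }n,k. \tag{5}$$

Stability follows in the usual way. By (1), the origin can be reached from every state and has a self-loop. Its class is therefore aperiodic and contains all recurrent states. By the convergence theorem for countable chains [16, Ch. XV], either $\Pr_x(Y_n=y)\to0$ for all $y$, or this class carries a stationary distribution $\pi$ and $\Pr_x(Y_n=y)\to\Pr_x(\text{the class is reached})\,\pi(y)$ for all $y$. By (5) the limits sum to one, so $Y_n$ converges in law to $\pi$. This proves part 1.

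Suppose $\rho\le1$. Then (4) is at most $Ce^{s\varepsilon n}$, so $\Pr_x(\theta N_{i,n}\ge2\varepsilon n)\le Ce^{-s\varepsilon n}$. By the Borel–Cantelli lemma, $\limsup_nN_{i,n}/n\le2\varepsilon/\theta$ almost surely. Since $\varepsilon$ is arbitrary, part 2 follows.

**Necessity (part 3).** Suppose $\rho>1$. Apply Lemma IV.2 to the pair $(-u,-w)$, with $c=1-\rho$ and $\varepsilon=(\rho-1)/3$. Consider a state with $x_1>0$. By (3), the function $-w$ has drift $c$. The drift of $-u$ can exceed $c$ only if $x_2=0$ and $\theta<1$, because $u=w$ when $\theta=1$. In that event $-u$ lies $(1-\theta)u$ below $-w$. Hence there is $u_*>0$ such that $G=e^{-su}+e^{-sw}$ satisfies

$$PG\le e^{-2s\varepsilon}G\qquad\text{wherever }u\ge u_*.$$

Let $\tau$ be the first $n\ge0$ with $u(Y_n)<u_*+\varepsilon n$. The last inequality applies at all times before $\tau$, so induction gives

$$E_x\big[G(Y_n);\,\tau\ge n\big]\le e^{-2s\varepsilon n}G(x).$$

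On $\{\tau=n\}$ we have $G(Y_n)\ge e^{-s(u_*+\varepsilon n)}$. Markov's inequality and the bound $G(x)\le2e^{-s\theta x_1}$ now give

$$\Pr\nolimits_x(\tau<\infty)\le\sum_{n\ge0}e^{su_*}e^{-s\varepsilon n}G(x)\le Ce^{-s\theta x_1}, \tag{6}$$

with $C$ independent of $x$.

Now start from any state and fix $k$. Since $\rho_1\ge\rho>1$, we have $\lambda_1>0$. In every slot, whatever the past, the first queue grows with probability at least $(1-a_1)\Pr(A_{1,0}\ge1)>0$. Almost surely it eventually grows $k$ times in a row, and so reaches a length of at least $k$. Applying (6) at the first time it has such a length, we obtain

$$\Pr\Big(\liminf_n N_{1,n}/n\ge b_1\varepsilon\Big)\ge1-Ce^{-s\theta k}.$$

Letting $k\to\infty$ proves part 3. ∎

## Appendix B. The Boundary of the Region

This appendix justifies Remark 1 and is not used above. It employs a quadratic function, in the spirit of [9].

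**Lemma B.1.** *In the model of Section II, there is no stationary distribution when $\rho=1$. Hence the system is stable if and only if $\lambda\in\mathcal R^\circ$.*

*Proof.* Suppose that $\pi$ is stationary. It gives positive mass to the origin, which can be reached from every state. Start the chain from $\pi$. For linear $h$, the variables $(h(Y_n)-h(Y_0))/n$ are uniformly bounded, have mean $E_\pi\Delta h$, and tend to zero by part 2 of the theorem. Thus $E_\pi\Delta h=0$.

Taking $h=x_i$ gives $\lambda_i=E_\pi\mu_i<a_i$. The equation $\rho=1$ reads $\lambda_1+(a_1-b_1)\rho_2=a_1$, so $\rho_1\ge\rho_2>0$. The numbers $c_i=\lambda_j/(a_i-\lambda_i)$ are therefore positive.

Next take $h=w$. Its drift is $0$ for $x_1>0$, is $1$ at the origin, and is $1-(1-\theta_1)/\theta_2$ elsewhere. The last value must be negative, so $1-\theta_2>\theta_1$. Since $\rho_1\ge\rho_2$, it follows that $\theta_i\rho_i+(1-\theta_i)\rho_j\ge1$ for both values of $i$. Equivalently,

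$$c_i(a_i-b_i)\ge b_j,\qquad i=1,2. \tag{7}$$

Let $Q=c_1\binom{x_1}{2}+x_1x_2+c_2\binom{x_2}{2}$. The increments $\xi_i=A_i-S_i$ in one slot satisfy

$$\tfrac12\xi_i(\xi_i-1)\ge S_i(1-A_i),\qquad \xi_1\xi_2\ge-A_1S_2-A_2S_1.$$

Using the independence of arrivals and departures, and then $\lambda_j=c_i(a_i-\lambda_i)$, we get

$$\Delta Q\ge\sum_{i=1}^2\Big\{x_i\big[c_i(a_i-\mu_i)-\mu_j\big]+c_i(1-a_i)\mu_i\Big\}.$$

For $x_i>0$, the square bracket vanishes if $x_j=0$, and it is nonnegative by (7) if $x_j>0$. Hence $\Delta Q\ge0$ and $E_\pi\Delta Q\ge\sum_ic_i(1-a_i)\lambda_i>0$.

On the other hand, the one-step change $D$ of $Q$ satisfies $D^2\le C(1+Q)$, because the jumps are bounded and $c_1,c_2>0$. For $m\ge1$,

$$\frac1{m+Q}-\frac1{m+Q+D}=\frac{D}{(m+Q)^2}-\frac{D^2}{(m+Q)^2(m+Q+D)}.$$

The left side has mean zero by stationarity, and $m+Q+D\ge m$. Therefore

$$E_\pi\frac{m^2\,\Delta Q}{(m+Q)^2}\le C\,E_\pi\frac{m(1+Q)}{(m+Q)^2}.$$

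As $m\to\infty$, the left side increases to $E_\pi\Delta Q>0$, while the right side tends to zero by bounded convergence. This is a contradiction. ∎

## References

[1] N. Pappas, I. Dimitriou, and Z. Chen, "On the benefits of network-level cooperation in IoT networks with aggregators," arXiv:1806.10200.

[2] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, vol. 15, 1979.

[3] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] W. Szpankowski, "Stability conditions for some distributed systems: Buffered random access systems," *Adv. Appl. Probab.*, vol. 26, 1994.

[5] S. Borst, M. Jonckheere, and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dyn. Syst.*, vol. 18, 2008; revised version, arXiv:1001.1560.

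[6] V. Naware, G. Mergen, and L. Tong, "Stability and delay of finite-user slotted ALOHA with multipacket reception," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[8] V. A. Malyshev, "Classification of two-dimensional positive random walks and almost linear semimartingales," *Soviet Math. Dokl.*, vol. 13, 1972.

[9] G. Fayolle, "On random walks arising in queueing systems: Ergodicity and transience via quadratic forms as Lyapounov functions, Part I," *Queueing Syst.*, vol. 5, 1989.

[10] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[11] S. C. Kompalli and R. R. Mazumdar, "On a generalized Foster-Lyapunov type criterion for the stability of multidimensional Markov chains with applications to the slotted-Aloha protocol with finite number of queues," arXiv:0906.0958.

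[12] W. Luo and A. Ephremides, "Stability of N interacting queues in random-access systems," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[14] A. Hordijk and F. Spieksma, "On ergodicity and recurrence properties of a Markov chain with an application to an open Jackson network," *Adv. Appl. Probab.*, vol. 24, 1992.

[15] I. Ignatiouk-Robert, "A classification of asymptotic behaviors of Green functions of random walks in the quadrant," arXiv:2311.06652.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.
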